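# Sequential Neighbourhood Balancing Games Can Have Uncomputable Nonatomic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let $N$ players of equal mass enter a symmetric affine neighbourhood balancing game one at a time, each seeing all earlier choices, and we study exact subgame-perfect outcomes as $N$ grows. For suitably tuned rational coefficients, the players execute any prescribed counter machine, although the nonatomic game has a unique equilibrium, given by two rounds of strict dominance. Consequently, it is undecidable whether the outcomes converge to this equilibrium, even on a fixed number of vertices. The positive numbers that occur as limits of the social cost, in rational games with a unique outcome for all large $N$, are exactly the positive limit-computable reals. Finally, in one fixed game, finding the choice of the first player is PSPACE-hard when $N$ is written in binary.

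## 1. Introduction

The doors of the lecture hall have just opened, and you are first in a long queue. Every seat is quiet for now, but what matters is who will be around you once the hall is full. So you try to predict the next person, who is trying to predict the one after, and so on. You may hope that, with a long enough queue, none of this matters: nobody weighs much, and the crowd should settle as a continuum would. Is this hope justified? If it is not, what takes the place of the continuum?

### 1.1 Our model

Auger, Cohen and Lobstein [1] introduced *Neighbourhood Balancing Games* (NBGs), in which a unit of mass spreads over the vertices of a weighted graph and suffers from the mass nearby. They motivate the model by asking how to choose a seat that later arrivals will leave in peace. Their analysis concerns static nonatomic equilibria, in which nobody anticipates anything.

We keep their cost functions and put the arrivals back. The game is fixed, $N$ players of mass $1/N$ choose in turn, and each pays the cost of its vertex in the final distribution. We consider exact subgame-perfect equilibria and let $N$ tend to infinity.

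Our main result (Theorem 3.1) turns any counter machine into a symmetric affine NBG with rational coefficients. The static game could hardly be simpler: it has a quadratic potential, and two rounds of strict dominance leave a single vertex. For large $N$ the sequential game also has a single outcome, so tie-breaking plays no role. If the machine halts early enough, this outcome is the static equilibrium. Otherwise, a constant fraction of the players sit on strictly dominated vertices, and some of them write out the run of the machine. We derive three consequences for such games.

1. Convergence to the nonatomic equilibrium is undecidable. No algorithm can even tell a limiting sequential price of anarchy close to $1$ from one close to $2$ (Theorem 4.1).
2. A positive real is the limit of the social cost of some such game if and only if it is the limit of a computable sequence of rationals (Theorem 4.2). In particular, the outcomes may converge to an uncomputable mass distribution.
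3. In one fixed game, the choice of the first player is PSPACE-hard to find from $N$ in binary (Proposition 4.4).

Thus no computable solution concept describes the nonatomic limit of sequential play on the whole class of symmetric affine NBGs. Our games have finely tuned coefficients. We claim nothing about generic coefficients, approximate equilibria, or the symmetric linear and $\alpha$-uniform subclasses of [1].

### 1.2 State of the art

For symmetric affine NBGs, [1] proves that a potential exists and that the price of stability is at most $2$. When players move simultaneously, the nonatomic model is well founded: equilibria of large congestion games approach Wardrop equilibria, both for splittable demands [12] and for unsplittable ones [3].

Paes Leme, Syrgkanis and Tardos [16] introduced the sequential price of anarchy and proved that computing subgame-perfect outcomes of congestion games is PSPACE-complete. Correa *et al.* [4] showed that this price is unbounded for symmetric routing games with linear costs. Groenland and Schäfer [11] examined the role of ties. In the lower bounds of [4, 16], the game grows with the number of players. Here the game is fixed and only the crowd grows.

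It is known that small players who are perfectly observed need not behave like a continuum [5, 9, 10], and that noisy observation can remove the discrepancy [9, 17]. Our results determine how complicated this discrepancy can be when each player moves once and costs are anonymous and affine. Making every contributor to a public good pivotal, as we do, is a classical device [2, 6].

The closest undecidability results that we know concern two players who alternate moves on a lattice, in the work of Fink [7] and of Larsson and Wästlund [14]. There the designer chooses the legal moves. In an NBG every vertex is always available, so all rules must be enforced by the self-interest of later players. Theorem 4.2 is modelled on the description of the entropies of multidimensional shifts by Hochman and Meyerovitch [13].

### 1.3 Outline of the paper

Section 2 defines the sequential game and gives a three-vertex example. Section 3 proves the simulation theorem. Section 4 draws its consequences for convergence, social cost and complexity.

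## 2. Sequential Neighbourhood Balancing Games

### 2.1 General model

A *mass distribution* on a finite set of vertices is a vector $x\ge 0$ with $|x|=1$, where $|x|$ denotes the sum of the entries. We write $\mathbf e_i$ for the unit vector of vertex $i$. A *symmetric affine NBG* $G$ has costs
$$C_i(x)=b_i+\sum_j\alpha_{j,i}x_j,\qquad b_i\ge0,\quad \alpha_{i,j}=\alpha_{j,i}\ge0,\quad b_i+\alpha_{i,i}>0 .$$
It is *rational* if its coefficients are. The *social cost* of $x$ is $\mathcal C(x)=\sum_ix_iC_i(x)$, and $x$ is an *equilibrium* if $x_i>0$ implies $C_i(x)\le C_j(x)$ for all $j$.

We call $G$ *solvable* if a single vertex $H$ survives two rounds of elimination of strictly dominated vertices. Then $\mathbf e_H$ is the only equilibrium.

In the *sequential game* $G_N$, players $1,\dots,N$ choose a vertex in turn, knowing all previous choices. If $K_i$ players end up on vertex $i$, each of them pays $C_i(K/N)$. An *outcome* is a distribution $K/N$ reached with positive probability in some subgame-perfect equilibrium. Strategies may be mixed and may depend on the whole history. We call $G$ *predictable* if, for all large $N$, the game $G_N$ has a single outcome, which we denote by $x^N$.

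### 2.2 A first example: keeping later arrivals away

Consider the symmetric affine NBG on the path $1-3-2$ with
$$C_1=\tfrac54+x_3,\qquad C_2=\tfrac32+2x_3,\qquad C_3=x_1+2x_2+2x_3 .$$
Vertex $2$ is strictly dominated by vertex $1$, and $C_3-C_1=x_2-\frac14$. So the game is solvable, and in its equilibrium everybody pays $2$ on vertex $3$. With sequential arrivals, a quarter of the crowd takes the dominated vertex in order to keep the others off vertex $3$.

**Proposition 2.1.** *For odd $N$, the only outcome has $q=\lfloor N/4\rfloor$ players on vertex $2$ and all the others on vertex $1$.*

*Proof.* After subtracting $5/4$ and multiplying by $N$, the three costs are $K_3$, $\,2K_3+N/4$ and $K_2+K_3-N/4$. Suppose that $k_i$ players sit on vertex $i$ and that $\rho$ players remain. Put $d=N/2-k_1-2k_3$, which is not an integer, and $L=k_2+k_3+\rho-N/4$. We show by induction on $\rho$ that:

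- (a) if $k_2\ge q$, all remaining players choose vertex $1$;
- (b) if $k_2<q$ and $d<0$, they all choose vertex $3$;
- (c) if $k_2<q$ and $d>0$, play ends with $K_2=q$ and $K_3=k_3$.

Case (c) cannot occur when $\rho=0$. Let $\rho\ge1$.

In case (a), the three choices cost $k_3$, $\,2k_3+N/4$ and $k_3+k_2+1-N/4$. The first is strictly the smallest.

In case (b), vertex $3$ costs $L$, vertex $1$ costs $k_3+\rho-1>L$, and vertex $2$ costs at least $2k_3+N/4=L-d>L$.

In case (c), vertex $2$ costs $L-d>k_3$. If $d=\frac12$, the other two choices lead to case (b) and cost at least $L$, so vertex $2$ is chosen. If $d>1$, vertex $1$ costs $k_3$, while vertex $3$ costs $L$ or $k_3+q+1-N/4$, so vertex $1$ is chosen. ∎

Early players free-ride until one more free-rider would make the effort fail. From then on, each volunteer is pivotal. We now force such volunteers to act in a prescribed order.

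## 3. Simulating a Counter Machine

### 3.1 Definition and statement

A *counter machine* $\mathcal M$ has finitely many states, an initial state, a vector $c$ of integer counters with a given initial value, and finitely many instructions $(q,\gamma,v,q')$. In state $q$, if the guard $\gamma$ holds, the machine adds the integer vector $v$ to $c$ and goes to $q'$. A guard is a Boolean combination of affine inequalities, with integer coefficients, in $c$ and an input $N$. The guards leaving a state are mutually exclusive, and the machine halts when none holds. This model includes Minsky's machines [15].

We give each instruction a private intermediate state and split it into two *steps*. The first checks the guard and enters the private state. The second adds $v$ and enters $q'$. Let $\Theta$ be the set of steps. If the run on input $N$ has at least $m$ steps, let $y(m)\in\mathbb N^\Theta$ count the occurrences of each step among the first $m$.

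**Theorem 3.1.** *Let $\mathcal M$ be a counter machine, let $Q\ge100$ be an integer, and put $\theta=1/Q$. One can compute an integer $N_0$ and a rational symmetric affine NBG $G$, whose vertices include $\Theta$ and four others $H,P,I,U$, with the following properties. The game is solvable, with equilibrium $\mathbf e_H$. For $N\ge N_0$, the game $G_N$ has a single outcome. With $m_N=\lfloor2\theta N\rfloor-\lceil\theta N\rceil$:*

- *(a) if the run on input $N$ has fewer than $m_N$ steps, all players sit on $H$;*
- *(b) otherwise, $y_\tau(m_N)$ players sit on each $\tau\in\Theta$, exactly $N-\lfloor4\theta N\rfloor$ sit on $P$, a number independent of $N$ sit on $U$, and all the others sit on $I$.*

The rest of this section is the proof. We put
$$t_0=\lceil\theta N\rceil,\qquad t_1=\lfloor2\theta N\rfloor,\qquad T=\lfloor4\theta N\rfloor ,$$
and note that $0\le4\theta N-T\le1-\theta$.

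### 3.2 The rules to be enforced

As in the state equation of a Petri net, a configuration can be read from the step counts. For $y\in\mathbb N^\Theta$, let $c(y)$ be the initial counter vector plus all the updates counted by $y$. Let $\pi_q(y)$ be the number of steps counted by $y$ that enter $q$, minus the number that leave $q$, plus $1$ if $q$ is initial. These functions are affine in $y$.

We call $y$ *consistent* if $\pi_q(y)\ge0$ for all $q$ and, whenever $\pi_q(y)>0$ for a private state $q$, the corresponding guard holds at $c(y)$.

**Lemma 3.2.** *Suppose that the run has at least $m$ steps. Then $y(m)$ is consistent, and $y(m)+\mathbf e_\tau$ is consistent if and only if the run continues with $\tau$.*

*Proof.* The vector $\pi(y(m))$ is the indicator of the current state, and $c(y(m))$ is the current counter vector. If this state is private, its guard has just been checked. So $y(m)$ is consistent.

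No step is a loop, so a step leaving another state makes an entry of $\pi$ negative. A step leaving the current state gives a consistent vector unless it checks a false guard. ∎

The *work vertices* are the steps, the *idle* vertex $I$ and the *token* vertex $U$. The numbers of players on them form a vector $u=(y,u_I,u_U)$, with $|u|\le N$. We call $u$ *lawful* if $|u|>t_1$, or if
$$y\text{ is consistent},\qquad u_I+u_U\le t_0,\qquad\text{and}\qquad\big(y=0\ \text{ or }\ u_I+u_U\ge t_0\big).$$

**Lemma 3.3.** *One can compute affine forms $f_i(u,N)$ and $g_i(u,N)$ with integer coefficients such that $f=\max_if_i$ and $g=\max_ig_i$ satisfy $f\ge g\ge0$, with $f=g$ exactly when $u$ is lawful. The number of forms depends neither on $Q$ nor on the initial counter values.*

*Proof.* For an integer $v$, the conditions $v\le t_0$, $v\ge t_0$ and $v>t_1$ read $Qv\le N+Q-1$, $Qv\ge N$ and $Qv\ge2N+1$. Over the integers, the negation of an inequality is an inequality. So lawfulness is built with "and" and "or" from conditions $A\le0$, with $A$ an integer affine form.

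For $A\le0$, take the pair $(\max(0,A),\,0)$. Given pairs $(f,g)$ and $(f',g')$, take $(f+f',\,g+g')$ for "and", and $(f+f',\,\max(f+g',f'+g))$ for "or". The new differences are the sum and the minimum of $f-g$ and $f'-g'$. Finally, a sum of maxima of affine forms is a maximum of affine forms. We keep repeated forms, so their number depends only on the shape of the formula. ∎

### 3.3 The game

The remaining vertices are called *rest vertices*. The idea is as follows. Working carries a fee of about $1$. If the workers complete a lawful sequence, all later players choose the *prize* $P$, which lowers every cost by about $1$ and barely repays the last worker. After an unlawful move, they choose an *alarm* instead, which lowers every cost by about $\frac12$. This is enough to stop the next player from repairing the mistake, but too little to repay its author. Tokens buy tolerance for mistakes, and each extra token delays the prize.

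Put $\kappa=\theta/5$, let $z$ be a large integer, and put $\lambda=1/(2z)$. The notation $O(\lambda)$ hides constants computable from $\mathcal M$ and $Q$, independent of $z$, $N$ and $u$. We first choose $z$, and then $N_0$, large enough for the finitely many estimates below.

Each rest vertex $j$ receives a *score* $a_j(u)$.

| Rest vertex | Score | Constant term |
|---|---|---|
| home $H$ | $\frac\kappa4(\theta N-\lvert u\rvert)$ | $0$ |
| exit $E$ | $\kappa(\lvert u\rvert-3\theta N)$ | $0$ |
| a plain vertex for each $g_i$ | $\lambda g_i(u,N)$ | $O(\lambda)$ |
| an alarm for each $f_i$ | $\lambda\big(f_i(u,N)+z-u_U-\frac12\big)$ | $\frac12+O(\lambda)$ |
| prize $P$ | $a_E(u)+\lambda\big(\lvert u\rvert-2(u_U-z)-4\theta N+1-\frac\theta2\big)$ | $1+O(\lambda)$ |

To remove ties, let $D\ge1/\lambda$ be a common denominator of all these coefficients. Add to the scores distinct rational constants from $[0,1/D)$, using $0$ for $E$. Scores are now pairwise distinct at integer points, and all strict inequalities between them are preserved. Write the resulting scores as
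$$a_j(u)=\eta_j+\beta_jN+\sum_w\ell_{jw}u_w .$$
Here and below, $j$ ranges over rest vertices and $w$ over work vertices. The coefficients do not depend on $N$, and
$$|\beta_j|\le\kappa,\qquad|\ell_{jw}|\le2\kappa,\qquad \eta_E=0,\qquad\eta_P=\max_j\eta_j>1 .$$
Moreover, $\ell_{Pw}=\kappa+\lambda$ for $w\ne U$, and $\ell_{PU}=\kappa-\lambda$. Put
$$\sigma=\eta_P+\kappa+\lambda\in[1,\,1.01],\qquad\phi=\sigma(1-4\theta)-\kappa\theta>0.95 .$$
The *fees* are $\phi_I=\phi_U=\phi$, and $\phi_\tau=\phi+d_\tau$ for $\tau\in\Theta$. The $d_\tau$ are arbitrary rationals in $(0,\kappa\theta/4]$. Writing $\eta\cdot x=\sum_j\eta_jx_j$, we define $G$ by
$$\begin{aligned}
C_j(x)&=2+2\theta-\eta\cdot x-\beta_j-\sum_w\ell_{jw}x_w,\\
C_w(x)&=2+2\theta-\eta\cdot x+\phi_w-\sum_j\ell_{jw}x_j .
\end{aligned}\tag{1}$$

**Proposition 3.4.** *The game $G$ is a rational symmetric affine NBG. It is solvable, with equilibrium $\mathbf e_H$.*

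*Proof.* Put $\eta_w=0$ and $\beta_w=-\phi_w$. Extend $\ell$ to a symmetric matrix, with zero entries between two work vertices and between two rest vertices. Since $|x|=1$, the costs (1) are given by
$$\alpha_{i,i'}=2+\theta-\eta_i-\eta_{i'}-\ell_{ii'},\qquad b_i=\theta+\eta_i-\beta_i .$$
These coefficients are positive, and $\alpha$ is symmetric.

Every work vertex is strictly dominated by $H$, since $C_w-C_H\ge\phi-4\kappa>0$. With no mass on the work vertices, $C_j-C_H=\beta_H-\beta_j$. This is positive for $j\ne H$, because $\beta_H=\kappa\theta/4$, while every other $\beta_j$ is negative or $O(\lambda)$. ∎

### 3.4 The preferred rest vertex

Let $j(u)$ be the rest vertex of highest score. We call $u$ *winning* if $j(u)=P$, *alarmed* if $j(u)$ is an alarm, and *quiet* otherwise.

**Lemma 3.5.**

- *(a) If $|u|\le t_1$, then $u$ is not winning.*
- *(b) If $u_U\ge z+f-g$, then $u$ is not alarmed. If $u_U<z+f-g$ and $t_0\le|u|\le t_1$, then $u$ is alarmed.*
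- *(c) If $|u|\le z$, then $j(u)=H$.*
- *(d) Let $u_U\ge z$. Then $u$ is winning if and only if $|u|\ge T+2(u_U-z)$. If $u$ is not winning and $|u|\ge T-1$, then $j(u)=E$.*

*Proof.* We may use the scores of the table, since each conclusion rests on strict inequalities. The best plain score is $\lambda g\ge0$, and the best alarm score is $\lambda(f+z-u_U-\frac12)$. Both are at most $\frac12+O(\lambda)N$.

If $|u|\le t_1$, then $a_E\le-\kappa\theta N$ and $a_P\le a_E+1+\lambda<0$. This gives (a).

The best alarm is strictly above the best plain vertex when $u_U<z+f-g$, and strictly below it otherwise. For $t_0\le|u|\le t_1$, the scores of $H$, $E$ and $P$ are nonpositive. This gives (b).

If $|u|\le z$, then $a_H\ge\frac\kappa4(\theta N-z)$ exceeds all other scores, which is (c).

Finally, $a_P>a_E$ if $|u|-2(u_U-z)\ge T$, and $a_P<a_E$ otherwise. For $|u|\ge T-1$, the score $a_E\ge\kappa(\theta N-2)$ exceeds all other scores except possibly $a_P$. This gives (d). ∎

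We call $u$ *regular* if $|u|\le t_0$ or $u_U\ge z$. By (b), a quiet vector with $|u|=t_0$ has $u_U\ge z$. Together with (a), this shows:

$$\text{if $u$ is regular and quiet, then $u+\mathbf e_w$ is regular, and it can be winning only if $u_U\ge z$.}\tag{2}$$

### 3.5 Backward induction

A *position* $(u,k)$ records the numbers of players already on the work vertices and on the rest vertices. Let $\rho=N-|u|-|k|$ be the number of remaining players, including the one about to move. We define the *gain* of this player as $(2+2\theta)N-\eta\cdot k$ minus $N$ times its final cost, so that it maximizes its expected gain. If play ends at $(u^*,K)$, then by (1) the gain is
$$\begin{aligned}
&\eta\cdot(K-k)+a_j(u^*)-\eta_j&&\text{on a rest vertex }j,\\
&\eta\cdot(K-k)+\sum_j\ell_{jw}K_j-\phi_wN&&\text{on a work vertex }w .
\end{aligned}\tag{3}$$

A position is *settled* if, after any history leading to it and in any subgame-perfect equilibrium, all remaining players choose $j(u)$ with probability one. Positions with $\rho=0$ are settled.

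Suppose that all rest moves from $(u,k)$ lead to settled positions. By (3), choosing $j$ then gains $\eta_{j(u)}(\rho-1)+a_j(u)$. So $j(u)$ is the unique best rest move, with gain
$$S=\eta_{j(u)}(\rho-1)+a_{j(u)}(u)\ \ge\ \eta_{j(u)}(\rho-1).$$
To prove that $(u,k)$ is settled, it then suffices to show that every work move gains less than $S$. All inductions below are on $\rho$.

**Lemma 3.6.** *If $u$ is alarmed or winning, then $(u,k)$ is settled.*

*Proof.* Rest moves do not change $u$, so they lead to settled positions by induction. Let $t=N-\rho$. Whatever happens later, a work move gains at most
$$\sigma(N-t)+2\kappa N-\phi N=(4\sigma\theta+2\kappa+\kappa\theta)N-\sigma t\le5\theta N-t .$$
This is less than $0.4\,(N-t-1)\le S$. ∎

The next lemma contains the deadline: a single free-rider, or a single extra token, makes the last worker refuse.

**Lemma 3.7.** *Let $u$ be regular and quiet, let $u'=u+\mathbf e_w$, and suppose that $(u',k)$ is settled. Then the move $w$ gains less than $S$, unless $u'$ is winning, $u'_U=z$ and $k=0$.*

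*Proof.* If $u'$ is not winning, the gain is at most $(\frac12+O(\lambda)+2\kappa-\phi)N<-0.4N$, whereas $S\ge-O(\lambda)N$.

Let $u'$ be winning, and put $n=|u'|$. By (2), we have $u_U\ge z$. Assume that $u'_U>z$ or $k\ne0$. Lemma 3.5(d) gives $n\ge T$ and $n-T+|k|\ge1$. It also gives $j(u)=E$, so that $S=\kappa(n-1-3\theta N)$.

The $N-n-|k|$ later players all choose $P$. Hence the move gains at most $\sigma(N-n-|k|)+2\kappa|k|-\phi N$. Subtracting $S$ and using the value of $\phi$, we obtain
$$\begin{aligned}
(\sigma+\kappa)(4\theta N-n)+\kappa-(\sigma-2\kappa)|k|
&\le(\sigma+\kappa)(1-\theta)+\kappa-(\sigma-2\kappa)(n-T+|k|)\\
&\le4\kappa-\theta<0 .\qquad∎
\end{aligned}$$

**Lemma 3.8.** *If $u$ is regular and $k\ne0$, then $(u,k)$ is settled.*

*Proof.* By Lemma 3.6, we may assume that $u$ is quiet. By (2) and induction, every move leads to a settled position. By Lemma 3.7, every work move gains less than $S$. ∎

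Let $u$ be regular and quiet. A *script* from $u$ is a sequence of work moves that passes through quiet vectors and ends at a winning vector $u^*$ with $u^*_U=z$. By (2) and Lemma 3.5(d), every script ends with $|u^*|=T$.

**Lemma 3.9.** *Let $u$ be regular and quiet. If there is no script from $u$, then $(u,0)$ is settled. Otherwise, in every subgame-perfect equilibrium from $(u,0)$, with probability one, the players follow a script and all later players choose $P$. Once $t_1$ players are seated, this script uses only $I$.*

*Proof.* By Lemma 3.8, the best rest move gains $S$. A work move that does not begin a script leads to a settled position, by Lemma 3.6 or by induction. It therefore gains less than $S$, by Lemma 3.7. This proves the first claim.

Now let $w$ begin a script. By induction, or by Lemma 3.6 if $w$ also ends it, play finishes with $T$ workers and $N-T$ players on $P$. So $w$ gains
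$$\Gamma_w=(\eta_P+\ell_{Pw})(N-T)-\phi_wN .$$
This expression satisfies
$$\Gamma_I=\sigma(4\theta N-T)+\kappa\theta N\ge\kappa\theta N,\qquad\Gamma_\tau=\Gamma_I-d_\tau N,\qquad\Gamma_U\ge\Gamma_I-2\lambda N .$$

If $|u|<t_1$, then $a_E(u)<0$, so $S\le\frac14\kappa\theta N+O(\lambda)N<\Gamma_w$. The player therefore chooses a move that begins a script.

If $|u|\ge t_1$, then $u_U=z$ and $|u|<T$. All later vectors are lawful, so $I$ begins a script by Lemma 3.5(b) and (d). The move $U$ begins none, and $\Gamma_\tau<\Gamma_I$ for every step $\tau$. Finally, $S\le\kappa(T-1-3\theta N)$ if $j(u)=E$, and $S\le O(\lambda)N$ otherwise. In both cases $S<\Gamma_I$, so $I$ is the unique best move. ∎

*Proof of Theorem 3.1.* The static claims are Proposition 3.4. The vector $0$ is regular and quiet, with $j(0)=H$. By Lemma 3.9, it remains to describe the scripts from $0$.

Along a script we have $u_U\le z$. By Lemma 3.5(b), each of its vectors with $t_0\le|u|\le t_1$ is therefore lawful and has $u_U=z$. At $|u|=t_0$, lawfulness forces $y=0$. It then forbids $I$ and $U$ during the next $t_1-t_0=m_N$ moves. By Lemma 3.2, these moves are the first $m_N$ steps of the run. If the run is shorter, there is no script, and everybody sits on $H$.

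Otherwise, play $U$ exactly $z$ times, then $I$ until $|u|=t_0$, then the first $m_N$ steps of the run, and then $I$ until $|u|=T$. The vectors with $|u|\le z$ are quiet by Lemma 3.5(c). The later ones are lawful with $u_U=z$, so by Lemma 3.5(b) and (d) they are quiet, except for the last, which is winning. This is a script. By the previous paragraph and Lemma 3.9, every equilibrium play ends with the same counts as this script, which are those of (b). ∎

## 4. The Nonatomic Limit

### 4.1 Convergence and the sequential price of anarchy

For a predictable game and large $N$, the *sequential price of anarchy* $SPoA(G_N)$ is the ratio of $\mathcal C(x^N)$ to the least social cost that the $N$ players can achieve.

**Theorem 4.1.** *There is an integer $n_0$ such that, for every $\varepsilon>0$, the following promise problem is undecidable. The input is a solvable, predictable, rational symmetric affine NBG on $n_0$ vertices, with equilibrium $\mathbf e_H$. One must distinguish between two cases:*

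- *(a) for all large $N$, we have $x^N=\mathbf e_H$ and $SPoA(G_N)\ge2-\varepsilon$;*
- *(b) for all large $N$, we have $x^N_H=0$ and $SPoA(G_N)\le1+\varepsilon$.*

*Proof.* There is a fixed counter program, which ignores $N$, whose halting from given initial counter values is undecidable [15]. Apply Theorem 3.1 to it. By Lemma 3.3, the number of vertices depends neither on these values nor on $Q$.

By (1), every cost is at least $1$, and $\mathcal C(\mathbf e_P)\le1+3\theta$. So the optimum lies in $[1,\,1+3\theta]$.

If the program halts, then $x^N=\mathbf e_H$ for large $N$, and $\mathcal C(\mathbf e_H)\ge2$. If it does not halt, then $x^N_H=0$ and $x^N_P\ge1-4\theta$. Players on $P$ then pay at most $1+7\theta$, and a worker on $w$ pays at most $1+7\theta+\phi_w$. Hence $\mathcal C(x^N)\le1+12\theta$. It remains to take $Q$ large. ∎

**Remark.** These games have a unique static equilibrium, so the price of stability bound of [1] shows that it costs at most twice the optimum. The gap in Theorem 4.1 covers almost all of this range.

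**Remark.** In case (a), no computable function of the game bounds the number of players from which $x^N=\mathbf e_H$ holds. Indeed, $N_0$ is computable, so such a bound would let us separate the two cases by one backward induction.

### 4.2 Which numbers are limit costs?

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required. For example, the sum of $2^{-m}$ over the indices $m$ of halting Turing machines is limit-computable but not computable.

**Theorem 4.2.** *For a real $\xi>0$, the following are equivalent:*

1. *$\xi$ is limit-computable;*
2. *some predictable rational symmetric affine NBG satisfies $\mathcal C(x^N)\to\xi$;*
3. *some solvable, predictable, rational symmetric affine NBG has outcomes $x^N$ converging to a distribution of social cost $\xi$.*

The proof uses the following lemma.

**Lemma 4.3.** *Let $\zeta\in[0,1]$ be limit-computable. There is a counter machine that ignores $N$ and never halts, in which every step has a limiting frequency, and in which the frequencies of a set of "red" steps add up to $\zeta$.*

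*Proof.* Let $(\zeta_i)$ be a computable sequence of rationals in $[0,1]$ tending to $\zeta$. The successive differences of the numbers $\lfloor\zeta_1+\dots+\zeta_i\rfloor$ form a computable binary sequence in which $1$ has frequency $\zeta$. Take a background counter machine that generates this sequence. It increments a counter $r$ for each $1$ and a counter $s$ for each $0$, and does not otherwise use these two counters.

Our machine works in rounds. In each round, it executes one background instruction. It then moves $r$ to a scratch counter and back, one unit per instruction, using red steps. Finally, it does the same with $s$, using other steps.

A round has $4r+O(1)$ red steps and $4s+O(1)$ other steps, and $r/(r+s)\to\zeta$. The lengths of the rounds tend to infinity and change by $O(1)$ from one round to the next, so an unfinished round is negligible. Thus each of the four red loop steps has frequency $\zeta/4$, each of the other four loop steps has frequency $(1-\zeta)/4$, and all remaining steps have frequency $0$. ∎

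*Proof of Theorem 4.2.* Statement 3 implies statement 2 by continuity. Statement 2 implies statement 1, because backward induction computes an outcome of $G_N$ from $N$.

Assume statement 1. Take $Q=100$ and put $\nu=\kappa\theta^2/8$. Choose rationals $A\in(0,\xi/4)$ and $B\in[\xi-A\nu,\,\xi]$. Then $\zeta=(\xi-B)/(A\nu)$ is a limit-computable number in $[0,1]$.

Apply the construction of Section 3 to the machine of Lemma 4.3, with $d_\tau=\kappa\theta/4$ on red steps and $d_\tau=\kappa\theta/8$ on the others. By Theorem 3.1(b), the outcomes converge to a distribution $x$. It has mass $1-4\theta$ on $P$, mass $3\theta$ on $I$, and mass $\theta$ on the steps, of which $\theta\zeta$ is red. Since $\ell_{Pw}$ is the same for all $w\ne U$, formula (1) gives
$$\mathcal C(x)=\gamma+\nu\zeta$$
for a rational $\gamma$. The bound in the proof of Theorem 4.1 gives $\gamma\le1+12\theta<3$.

Replace every cost $C_i$ by $AC_i+(B-A\gamma)$. The added constant is positive, since $B>\xi-A>3A$. We obtain a rational symmetric affine NBG with the same dominance relations and the same outcomes. In this game, the social cost of $x$ is $B+A\nu\zeta=\xi$. ∎

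If $\xi$ is not computable, the limit distribution has an uncomputable coordinate, because the social cost is a polynomial with rational coefficients. The only static equilibrium of the same game puts all the mass on one vertex.

### 4.3 The problem of the first player

For a fixed rational game, backward induction on the counts takes time polynomial in $N$, hence exponential in the length of $N$. Unless P = PSPACE, this cannot in general be reduced to polynomial time in that length.

**Proposition 4.4.** *There is a solvable, predictable, rational symmetric affine NBG, with equilibrium $\mathbf e_H$, for which the following problem is PSPACE-hard: given $N\ge N_0$ in binary, decide whether the first player of $G_N$ chooses $H$.*

*Proof.* By padding, there is a PSPACE-complete set $L$ of odd integers $a\ge3$, written in binary, that is decidable in linear space. A Turing machine that halts within space $s$ can be simulated by a counter machine in $2^{O(s)}$ steps [8]. So some counter machine decides whether $a\in L$ within $a^c$ steps, for a constant $c$.

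For an integer $R$, consider the following machine. It counts up to $\lfloor N/R\rfloor$, halves this number until it is odd, and tests whether the result is in $L$. It halts if so, and loops forever otherwise.

Let $N=Ra2^h$ with $2^h\ge a^c$. If $a\notin L$, the machine never halts. If $a\in L$, it halts within $c'N/R$ steps, where $c'$ does not depend on $R$. Fix $R>200c'$ and $Q=100$. Then $c'N/R<m_N$ for $N\ge400$.

Let $G$ be the game of Theorem 3.1. Given $a$, choose $h=O(\log a)$ with $2^h\ge\max(a^c,N_0,400)$. The integer $N=Ra2^h$ is computable in polynomial time, and the first player of $G_N$ chooses $H$ if and only if $a\in L$. ∎
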